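# Critical diameters for Euclidean representations and clusterings of hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the optimal $k$-dimensional Euclidean representation of a hypergraph falls into $k$ clusters of diameter at most $\varepsilon$. We ask how small $\varepsilon$ must be, with no assumption on the spectral gap, to guarantee that the clusters form a minimal weighted $k$-cut. For fixed $k$ and connected hypergraphs on $n$ vertices without multiple edges, the critical diameter is $(2\mathrm e)^{-n/2+o(n)}$. At a diameter larger by only a polynomial factor, the visible clustering and the unique optimal clustering can be any two prescribed partitions. For graphs and even $n$ the critical diameter has order $n^{-3/2}$. For $r$-uniform hypergraphs with $r$ fixed, $k=2$ and $n$ even, its order is $n^{-\min(r-1/2,\,(r+3)/2)}$. The main tool is a realization theorem for Laplacians of hypergraphs.

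## 1. Introduction

The Laplacian of a hypergraph $H$, introduced by Bolla [3], is that of the weighted graph in which every edge $e$ gives weight $1/|e|$ to each pair of its vertices. Eigenvectors of its $k$ smallest eigenvalues place the vertices in $\mathbb R^k$. The sum of these eigenvalues is a lower bound for the minimal weighted $k$-cut $\nu_k(H)$, now usually called the minimum ratio cut. Theorem 3.8 of [3] states that this bound is correct within a factor 4 when the points form $k$ well-separated clusters of diameter less than $1/(2\sqrt n)$.

The abstract and introduction of [3] also assert, without proof, that the well-separated clusters give the optimal clustering itself. Reading "optimal" as attaining $\nu_k(H)$, we show that this fails, and we find how small the diameter must be for it to hold.

For diameter zero the assertion is true. That is the case of piecewise constant eigenvectors and almost equitable partitions [4, 12]. Guattery and Miller [8] constructed graphs on which spectral partitioning is far from optimal. The results of [13, 14] give conditions under which a computed partition is close to an optimal one.

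The closest work on exact optimality is by Ling and Strohmer [11] and by Boedihardjo, Deng and Strohmer [2]. The latter prove that a partition is optimal if the weight from each vertex to the other classes is at most half the least algebraic connectivity of a class. This condition concerns the graph. We know of no earlier condition on the diameter alone, apart from its vanishing.

Our answer depends on the arithmetic of the edge sizes. If $S$ is the set of permitted sizes, put
$$\Phi=\operatorname{lcm}(S)\cdot\max_{j\in S}\binom nj .$$
Theorem 2.2 says that, up to an affine change which preserves eigenvectors and optimal partitions, these hypergraphs realize every weighted graph with integer weights up to $\Phi/n^{33}$.

Section 3 identifies two critical diameters, for fixed $k$ and for $\Phi$ at least a suitable power of $n$. Up to polynomial factors, the clusters are optimal below $\Phi^{-1/2}$, and they attain the eigenvalue bound below $\Phi^{-1}$. Neither value can be improved by more than a polynomial factor. When all sizes are permitted, the prime number theorem gives $\Phi=(2\mathrm e)^{n+o(n)}$. For uniform hypergraphs with fixed edge size, Theorem 3.9 gives more precise bounds.

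## 2. Laplacians of hypergraphs with prescribed edge sizes

Hypergraphs have an $n$-element vertex set $V$ and no loops or multiple edges. Put $w_{uv}=\sum_{e\ni u,v}1/|e|$ for $u\ne v$. The Laplacian $B$ is given by
$$(Bf)(u)=\sum_{v\ne u}w_{uv}\,(f(u)-f(v)),$$
and its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$. Let $\Delta$ be the largest valency and $L$ the least common multiple of the edge sizes. Then $LB$ is an integer matrix and $\sum_v w_{uv}\le\Delta$. Also $\|B\|\le\Delta$, since $B$ is the diagonal matrix of valencies minus a positive semidefinite matrix.

Let $2\le k<n$. An *optimal $k$-dimensional representation* consists of the columns $x_v$ of a matrix whose rows are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. We write $\mathcal U$ for the span of these eigenvectors.

We identify a $k$-partition $P=(V_1,\dots,V_k)$ with the orthogonal projection onto the functions constant on its classes. Its *weighted volume* is
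$$u(P)=\operatorname{tr}BP=\sum_{i=1}^k\frac{w(V_i,V\setminus V_i)}{|V_i|},$$
where $w(C,C')$ is the total weight between $C$ and $C'$. The minimum of $u(P)$ is $\nu_k(H)$, and a partition attaining it is called *optimal*. By Ky Fan's principle,
$$\lambda_1+\dots+\lambda_k\le\nu_k(H)\le u(P),\tag{2.1}$$
and the two ends can be equal only if $BP=PB$.

**Definition 2.1.** For a non-empty $S\subseteq\{2,\dots,n\}$, let $\mathcal H(n,S)$ be the class of connected hypergraphs on $V$ whose edge sizes belong to $S$. Put $\Phi=\operatorname{lcm}(S)\max_{j\in S}\binom nj$.

Throughout this class $L\Delta\le n\Phi$. We denote the all-ones matrix by $J$.

**Theorem 2.2** (Realization Theorem). *Let $n$ be sufficiently large and $\Phi\ge n^{33}$. Let $N$ be a symmetric integer matrix with zero row sums whose off-diagonal entries have absolute value at most $\Phi/n^{33}$. Then some $H\in\mathcal H(n,S)$ has Laplacian*
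$$B=a(I-J/n)+bN\tag{2.2}$$
*with $a$ real and $b>0$.*

The range of the entries is best possible up to a polynomial factor. Indeed, if $0$, $1$ and $K$ occur off the diagonal of $N$, then (2.2) forces $b\ge1/L$ and $bK\le\Delta$. Hence $K\le n\Phi$.

On the functions of sum zero, the matrices $B$ and $N$ in (2.2) have the same eigenvectors in the same order. Moreover,
$$u(P)=a(k-1)+b\operatorname{tr}NP .$$
Thus both the representation and the optimal partitions can be read from $N$.

## 3. Relations between the diameter and the optimality of a clustering

**Definition 3.1.** The *diameter* $\varepsilon(P)$ of a $k$-partition in an optimal $k$-dimensional representation is the largest value of $\|x_u-x_v\|$ with $u,v$ in the same class.

The *oscillation* of a function on a set is its maximum minus its minimum there. Thus $\varepsilon(P)$ is the least $\varepsilon$ such that every $f\in\mathcal U$ has oscillation at most $\varepsilon\|f\|$ on each class. A small diameter already implies separation in the sense of [3, 6].

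**Proposition 3.2.** *Let $\varepsilon(P)\le1/(2\sqrt n)$. Then $P$ maps $\mathcal U$ bijectively onto the range of $P$, and $\|Pf\|^2\ge\frac34\|f\|^2$ for $f\in\mathcal U$. Representatives from different classes are more than $1/(2\sqrt n)$ apart, so $P$ is well separated. If $\varepsilon(P)\le1/(2n)$, then $P$ is also the unique minimizer of the $k$-means cost of the representatives.*

**Proof.** Write $\varepsilon=\varepsilon(P)$. A variance is at most a quarter of the squared oscillation, so $\|f-Pf\|^2\le n\varepsilon^2\|f\|^2/4$. This gives the first statement.

Choose $f\in\mathcal U$ with $Pf=1_{V_i}-\frac12$. Then $\|f\|\le\sqrt{n/3}$. For $u\in V_i$ and $v\notin V_i$,
$$\|x_u-x_v\|\ge\frac{f(u)-f(v)}{\|f\|}\ge\frac1{\|f\|}-2\varepsilon\ge\frac{\sqrt3-1}{\sqrt n}.$$
The $k$-means cost of $P$ is at most $n\varepsilon^2/2$. Any other $k$-partition has a class meeting two classes of $P$, so its cost exceeds $1/(8n)$. □

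We have two sufficient conditions for exact optimality.

**Theorem 3.3.** *If $\varepsilon(P)\le1/(3L\Delta\sqrt n)$, then $BP=PB$ and*
$$u(P)=\nu_k(H)=\lambda_1+\dots+\lambda_k .$$

**Theorem 3.4.** *If $\varepsilon(P)^2<2/(L\Delta n^{2k+1})$, then $P$ is optimal. For $k=2$ it suffices that $\varepsilon(P)^2<32/(L\Delta n^4)$.*

Our main results show how little these conditions can be relaxed. From now on $k$ is fixed.

**Theorem 3.5.** *Let $n$ be sufficiently large and $\Phi\ge n^{2k+40}$. For any two $k$-partitions $P,Q$ of $V$ there is an $H\in\mathcal H(n,S)$ with $\lambda_k<\lambda_{k+1}$ such that*
$$\varepsilon(P)\le 8n^{k+18}\,\Phi^{-1/2},$$
*while $Q$ is the unique optimal partition.*

Here the representation is unique up to an orthogonal map. By Proposition 3.2, exact $k$-means applied to it returns $P$.

**Definition 3.6.** Let $H$ range over $\mathcal H(n,S)$, with all optimal $k$-dimensional representations and all $k$-partitions. The two *critical diameters* are
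$$\varepsilon_k^{\rm opt}(n,S)=\inf\{\varepsilon(P):u(P)>\nu_k(H)\},$$
$$\varepsilon_k^{\rm eq}(n,S)=\inf\{\varepsilon(P):u(P)>\lambda_1+\dots+\lambda_k\}.$$

By (2.1), $\varepsilon_k^{\rm eq}\le\varepsilon_k^{\rm opt}$.

**Theorem 3.7.** *If $n$ is sufficiently large and $\Phi\ge n^{2k+40}$, then*
$$n^{-k-1}\Phi^{-1/2}\le\varepsilon_k^{\rm opt}(n,S)\le n^{k+19}\Phi^{-1/2},$$
$$n^{-2}\Phi^{-1}\le\varepsilon_k^{\rm eq}(n,S)\le n^{33}\Phi^{-1}.$$

Let $\psi(n)=\ln\operatorname{lcm}(1,\dots,n)$. The prime number theorem states that $\psi(n)\sim n$ (see [5]). For $S=\{2,\dots,n\}$ we have $\ln\Phi=n\ln2+\psi(n)+O(\ln n)$, which gives the following.

**Corollary 3.8.** *For fixed $k$ and unrestricted edge sizes,*
$$\varepsilon_k^{\rm opt}=(2\mathrm e)^{-n/2+o(n)},\qquad \varepsilon_k^{\rm eq}=(2\mathrm e)^{-n+o(n)}.$$

For edges of a fixed size the polynomial factors matter, and we use a direct construction. The sign $\asymp$ denotes equality up to positive constant factors depending on $k$ and $r$.

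**Theorem 3.9.** *Fix $r\ge2$ and $k\ge2$, let $S=\{r\}$, and let $n\to\infty$ through even values. Then $\varepsilon_k^{\rm eq}\asymp n^{1/2-r}$, and*
$$\varepsilon_k^{\rm opt}\asymp\begin{cases}n^{1/2-r}&\text{if } r\le4,\\ n^{-(r+3)/2}&\text{if } r\ge4\text{ and }k=2.\end{cases}$$
*For $r\ge4$ the upper bound $O(n^{-(r+3)/2})$ holds for every $k$. All the upper bounds are attained by hypergraphs with $\lambda_k<\lambda_{k+1}$.*

In particular, for ordinary graphs the diameter $1/(2\sqrt n)$ must be reduced by a factor of order $n$. For $k=2$ the two critical diameters first differ in order at $r=5$.

## 4. Proofs of theorems

**Proof of Theorem 3.3.** Fix a class $V_i$ and take $f\in\mathcal U$ with $Pf=1_{V_i}-\frac12$, as in Proposition 3.2. Put $\eta=f-Pf$ and $\theta=\varepsilon(P)\sqrt{n/3}$. Then $\|\eta\|_\infty\le\theta$, so $\|B\eta\|_\infty\le2\Delta\theta$. The function $Bf$ belongs to $\mathcal U$ and has norm at most $\Delta\|f\|$, so its oscillation on a class is at most $\Delta\theta$.

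Consequently $B1_{V_i}=Bf-B\eta$ has oscillation at most $5\Delta\theta<1/L$ on each class. Its values are multiples of $1/L$, so it is constant on each class. Hence $BP=PB$.

The bijection of Proposition 3.2 now shows that the restrictions of $B$ to $\mathcal U$ and to the range of $P$ are similar. Their traces are $\sum_{j\le k}\lambda_j$ and $u(P)$. □

**Proof of Theorem 3.4.** Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Since $\Pi$ commutes with $B$,
$$u(P)\le\operatorname{tr}B\Pi+\Delta\operatorname{tr}(I-\Pi)P .$$
The last trace equals $\operatorname{tr}(I-P)\Pi$, which is the $k$-means cost of $P$. Therefore
$$u(P)-\nu_k(H)\le\tfrac12\Delta n\,\varepsilon(P)^2.\tag{4.1}$$

Let $P$ and an optimal partition have class sizes $n_i$ and $m_i$. The left side of (4.1) is an integer multiple of $1/(L\prod n_i\prod m_i)$, which is at least $1/(Ln^{2k})$. For $k=2$ we have $u(P)=n\,w(V_1,V_2)/(n_1n_2)$. The left side is then an integer multiple of $n/(Ln_1n_2m_1m_2)$, which is at least $16/(Ln^3)$. In each case the hypothesis forces it to vanish. □

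For a function $x$ on the $j$-subsets of $V$, define a function on pairs by $\partial x(uv)=\sum_{e\ni u,v}x(e)$. Families of sets are identified with their indicator functions.

The next lemma uses ideas from design theory. Its four-term exchanges go back to Graver and Jurkat [7] and Wilson [15]. Reserving sets to correct a final error is the absorbing method, used for designs in [9], and the rounding is of the kind used in [1]. Related existence results for large blocks are in [10].

**Lemma 4.1.** *Let $n$ be sufficiently large, $16\le j\le n-16$, and $\beta_j=\binom{n-4}{j-2}$. Let $z$ be an integer function on pairs with $\|z\|_\infty\le\beta_j/n^6$. Then there are a family $\mathcal F$ of distinct $j$-sets, covering every pair, and a constant $c$ such that*
$$\partial\mathcal F=c+(j-1)\tbinom n2 z .$$

**Proof.** Write $\beta=\beta_j$ and $p=\binom n2$. For large $n$ we have $\beta\ge\binom{n-4}{14}\ge n^{13}$. Choose a multiple $c_0$ of $j(j-1)$ within $n^2$ of $\frac12\binom{n-2}{j-2}$. Our target is
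$$t=c_0+(j-1)\Big(pz-\sum_{uv}z(uv)\Big).$$
We have $\|t-c_0\|_\infty\le\beta/n^3$, so $t>0$. Its entries are divisible by $j-1$, and their sum is $m\binom j2$ for an integer $m$.

(i) *Reserving switches.* A switch is one of the replacements
$$\{R+a\}\longrightarrow\{R+b\},$$
$$\{R+a+c,\ R+b+d\}\longrightarrow\{R+a+d,\ R+b+c\}.$$
Its label $(a,b)$ or $(a,b,c,d)$ consists of distinct vertices outside $R$, and all displayed sets have size $j$. A switch of the first kind moves one unit of valency from $a$ to $b$. One of the second kind changes $\partial\mathcal F$ by $+1$ on $ad,bc$, by $-1$ on $ac,bd$, and nowhere else.

Reserve $n^5$ switches for every label, with all the sets involved distinct. This requires at most $4n^9$ sets. It can be done greedily, because each label admits at least $\beta$ choices of $R$ and each set already used excludes at most one.

Let $x_0$ be 1 on the initial sets of the switches, 0 on their final sets, and $\frac12$ on all other sets. Then
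$$\|t-\partial x_0\|_\infty\le\beta/n^3+n^2+2n^9\le2\beta/n^3 .$$

(ii) *A fractional solution.* Let $W_0$ be the inclusion matrix of pairs in $j$-sets, and $W_1$ that of vertices in pairs. Comparing entries gives
$$W_0W_0^{\rm T}=\beta I+\tbinom{n-4}{j-3}W_1^{\rm T}W_1+\tbinom{n-4}{j-4}J\succeq\beta I .$$
Delete the reserved columns to obtain $W$. Then $WW^{\rm T}\succeq(\beta-4n^9p)I\succeq\frac12\beta I$. By the Cauchy–Schwarz inequality, each entry of
$$W^{\rm T}(WW^{\rm T})^{-1}(t-\partial x_0)$$
has absolute value at most $p\,(2/\beta)(2\beta/n^3)\le2/n$. Adding this vector to $x_0$ gives a solution of $\partial x=t$ with $0\le x\le1$ which agrees with $x_0$ on the reserved sets.

(iii) *Rounding.* Take a vertex $x$ of the polytope of such solutions. It has at most $p$ fractional coordinates, and $\sum_e x(e)=m$. Round these coordinates to 0 or 1, preserving their sum. This gives a family $\mathcal F$.

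The error $y=t-\partial\mathcal F$ is integral, and $\|y\|_1\le p^2\le n^4/4$. Its row sums $\sum_v y(uv)$ have the form $(j-1)\rho_u$, where the $\rho_u$ are integers with
$$\sum_u\rho_u=0,\qquad \sum_u|\rho_u|\le jp\le n^3/2 .$$
At most $n^3/4$ switches of the first kind make all row sums zero. Each changes $\|y\|_1$ by less than $2n$, so afterwards $\|y\|_1\le n^4$.

(iv) *Removing the error.* Number the vertices and clear the rows $v=n,n-1,\dots,4$ in turn. While row $v$ is non-zero, there are $a,b<v$ with $y(va)>0>y(vb)$. Choose $c<v$ different from $a,b$. Apply a switch of the second kind which raises $\partial\mathcal F$ on $va,cb$ and lowers it on $vb,ca$.

This keeps all row sums zero, decreases the $\ell_1$-norm of row $v$ by 2, and does not increase $\|y\|_1$. Thus fewer than $n^5$ switches are needed in all. The remaining error is supported on a triangle and has zero row sums, so it is zero. □

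**Proof of Theorem 2.2.** Put $S'=S\cap[16,n-16]$ and $L'=\operatorname{lcm}(S')$. For large $n$ we have $\operatorname{lcm}(S)\le n^{17}L'$. If $S'$ were empty, then $\Phi\le n^{32}$. Hence it is non-empty, and it contains an element $h$ maximizing $\binom nj$ over $S$.

The fractions $1/j$, $j\in S'$, generate the additive group $\frac1{L'}\mathbb Z$. Therefore, for every pair $uv$, we can write
$$-\frac{N_{uv}}{L'}=t(uv)+\sum_{j\in S'}a_j(uv)\frac{j-1}j$$
with integers $t(uv)$ and $0\le a_j(uv)<j$. Here $|t|\le\binom nh n^{-16}+n^2$. Put
$$z_j=(h-1)a_j\quad(j\ne h),\qquad z_h=(h-1)a_h+ht .$$
Since $\binom nh\le n^4\beta_h$ and $\beta_j\ge n^{13}$, every $z_j$ satisfies the hypothesis of Lemma 4.1.

Let $H$ be the union of the resulting families. It is connected and has no multiple edges. For some constant $c$,
$$w_{uv}=c+\binom n2\sum_{j\in S'}\frac{j-1}j z_j(uv)=c-\binom n2\frac{h-1}{L'}N_{uv}.$$
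This gives (2.2) off the diagonal. The diagonal entries agree because all row sums vanish. □

**Proof of Theorem 3.5.** We build a quadratic form whose kernel nearly coincides with the range of $P$, but whose values on indicator functions favor $Q$.

Let $C_1,\dots,C_m$, where $m\le k^2$, be the non-empty intersections of a class of $P$ with a class of $Q$. In the largest of them choose distinct vertices $u_1,v_1,\dots,u_m,v_m$. Let $\pi f$ be obtained from $f$ by replacing each value $f(v_i)$ with $f(u_i)$. Put
$$Zf=\sum_{i=1}^m\big(f(v_i)-f(u_i)\big)1_{C_i},\qquad M=\big\lfloor\sqrt\Phi/n^{k+18}\big\rfloor\ge n^2 .$$
Define a positive semidefinite matrix $N$ by
$$f^{\rm T}Nf=\|(I-P)\pi f\|^2+2kn\,\|(I-Q)\pi f-MZf\|^2 .$$

Its row sums vanish. Since $\|\pi\|\le\sqrt2$ and $\|Z\|\le\sqrt{2n}$, we have $\|N\|\le n^3M^2$ for large $n$. Multiplying $N$ by the product of the $2k$ class sizes gives an integer matrix with entries of absolute value at most $n^{2k+3}M^2\le\Phi/n^{33}$. By Theorem 2.2 it is enough to examine $N$.

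*The representation.* A function $f$ lies in the kernel exactly when $g=\pi f$ is constant on the classes of $P$ and $MZf=(I-Q)g$. For each such $g$, the function $(I-Q)g$ is constant on every $C_i$, so there is exactly one corresponding $f$. The kernel therefore has dimension $k$. It equals $\mathcal U$, and $\lambda_k<\lambda_{k+1}$.

If $f\in\mathcal U$ has norm 1, then $\|g\|_\infty\le1$ and $\|f-g\|_\infty=\|Zf\|_\infty\le2/M$. Hence
$$\varepsilon(P)\le4/M\le8n^{k+18}\Phi^{-1/2}.$$

*The optimal partition.* Let $Q'$ be a $k$-partition. If it separates some $u_i$ from $v_i$, one of its classes $C$ has $\|Z1_C\|\ge1$. Then $\operatorname{tr}NQ'\ge2k(M-\sqrt n)^2\ge k$. Otherwise
$$\operatorname{tr}NQ'=\operatorname{tr}(I-P)Q'+2kn\operatorname{tr}(I-Q)Q'.$$
For $Q'=Q$ this is at most $k-1$. For $Q'\ne Q$, some class $C$ of $Q'$ is not a union of classes of $Q$. Then $\|(I-Q)1_C\|^2\ge\frac12$, and again $\operatorname{tr}NQ'\ge k$. □

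The remaining examples consist of a bounded number of dense cells, joined almost regularly.

**Lemma 4.2.** *Fix $c,E>0$, and divide $V$ into $m$ cells of size at least $cn$. Let $B=B_0+B_1$ be a sum of Laplacians of graphs with non-negative weights. Assume that:*

- *$B_0$ gives weight $T_C/|C|$ to every pair within a cell $C$, where $T_C\ge T$, and weight 0 to all other pairs;*
- *all weighted degrees of $B_1$ are at most $T/10$;*
- *for distinct cells $C,C'$, the function $u\mapsto w(u,C')$ has oscillation at most $E$ on $C$.*

*Let $\bar B$ be the compression of $B$ to the functions constant on cells. Then $\lambda_{m+1}(B)\ge T$ and*
$$\lambda_i(\bar B)-O(1/T)\le\lambda_i(B)\le\lambda_i(\bar B)\le T/5\qquad(i\le m).\tag{4.2}$$
*Let $x$ be a unit eigenvector of $B$ with eigenvalue $\lambda\le T/5$, and let $\bar x$ be obtained by averaging it on cells. Then*
$$\|x-\bar x\|_\infty=O\big(1/(T\sqrt n)\big),\qquad\|(\bar B-\lambda)\bar x\|=O(1/T).\tag{4.3}$$
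*The implied constants depend only on $c$ and $E$.*

**Proof.** If $g$ is constant on cells, then $Bg=B_1g$ has oscillation $O(\|g\|/\sqrt n)$ on each cell. Hence the block $F$ of $B$ between these functions and their orthogonal complement has norm $O(1)$. For $h$ in that complement,
$$(g+h)^{\rm T}B(g+h)\ge g^{\rm T}\bar Bg-\frac{2\|F\|^2}T\|g\|^2+\frac T2\|h\|^2 .$$
Also $\|\bar B\|\le\|B_1\|\le T/5$ and $B\succeq B_0$. The eigenvalue bounds follow from the minimax principle.

Put $\eta=x-\bar x$, and let $\theta$ be its largest oscillation on a cell. Then $\|\eta\|_\infty\le\theta$. On a cell $C$ we have
$$(T_C-\lambda)\eta=\lambda\bar x-B_1\bar x-B_1\eta .$$
Taking oscillations gives $\frac45T\theta\le O(n^{-1/2})+\frac25T\theta$, which proves the first part of (4.3). The second follows from $(\bar B-\lambda)\bar x=-F^{\rm T}\eta$. □

**Proof of Theorem 3.7.** The lower bounds follow from Theorems 3.3 and 3.4, since $L\Delta\le n\Phi$. The upper bound for $\varepsilon_k^{\rm opt}$ follows from Theorem 3.5 with $P\ne Q$.

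For the remaining bound, let $P$ consist of $k$ nearly equal cells. Give weight $K=\lfloor\Phi/n^{33}\rfloor$ to all pairs within cells, and join consecutive cells by one pair of weight 1. The Laplacian of this graph does not commute with $P$. Lemma 4.2, with $T$ of order $Kn$, gives $\lambda_k<\lambda_{k+1}$ and $\varepsilon(P)=O(n^{-3/2}/K)$. Theorem 2.2 transfers these properties to a member of $\mathcal H(n,S)$, for which the two ends of (2.1) must differ. □

**Proof of Theorem 3.9.** *Lower bounds.* Here $L=r$ and $\Delta\le n^{r-1}$. Apply Theorems 3.3 and 3.4, together with $\varepsilon_k^{\rm eq}\le\varepsilon_k^{\rm opt}$.

*Upper bound for $\varepsilon_k^{\rm eq}$.* Take complete $r$-uniform hypergraphs on $k$ nearly equal cells, and join consecutive cells by one edge. The preceding argument applies with $T\asymp n^{r-1}$.

*Upper bound for $\varepsilon_k^{\rm opt}$.* We arrange a near tie between two partitions, and then move an eigenvalue belonging to the worse one slightly below that of the better one.

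(i) *The cells.* Put $s=n/2$ if $k=2$, and $s=\lfloor n/4\rfloor$ otherwise. Write $s=a+b$ with $a,b$ coprime and $|a-b|\le4$. One can take the difference 1, 2 or 4 according as $s$ is odd, is $0\bmod4$, or is $2\bmod4$.

Take cells $C_1,C_1'$ of size $a$ and $C_2,C_2'$ of size $b$. Divide any remaining vertices into nearly equal cells $D_1,\dots,D_{k-2}$. Fix an involution $v\mapsto v'$, called the reflection, which exchanges $C_i$ with $C_i'$ and fixes all other vertices. Put a complete $r$-uniform hypergraph on every cell. These edges define $B_0$, with $T\asymp n^{r-1}$. We shall compare
$$P=(C_1\cup C_2,\ C_1'\cup C_2',\ D_1,\dots,D_{k-2}),$$
$$Q=(C_1\cup C_1',\ C_2\cup C_2',\ D_1,\dots,D_{k-2}).$$

(ii) *The other edges.* From the $r$-sets with prescribed intersection sizes with the cells, one can choose any number so that valencies within each cell differ by at most 1. To see this, minimize the sum of the squared valencies. If two valencies in a cell differed by at least 2, transposing the two vertices in a suitable edge would decrease that sum without repeating an edge.

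Call such a family *balanced*. To *join $C$ to $C'$* means to add a balanced family of edges with one vertex in $C$ and $r-1$ in $C'$. For integers $h,m_1,m_2$ chosen below, add the following edges.

- Join $C_1$ to $C_2$ by $r2^{r-1}h$ edges, and add their reflections.
- Join each $C_i$ to each $D_j$ by $|C_i|$ edges, and add their reflections.
- For $i=1,2$, choose a balanced family of $m_i$ $r$-subsets of $C_i$. For each member, add the $2^r-2$ edges obtained by reflecting a non-empty proper subset of its vertices.

These edges define $B_1$. The hypergraph is connected, has no multiple edges, and is invariant under the reflection. With $g=(r-1)2^{r-2}$,
$$w(C_1,C_2)=w(C_1',C_2')=2gh,\qquad w(C_i,C_i')=gm_i .$$
Every vertex of the four $C$-cells has weight $(r-1)/r$ to each $D_j$. Put $\sigma=(k-2)(r-1)/r$.

(iii) *The parameters.* Let $\rho>0$ be a small constant. For $r\ge3$, use $\gcd(ab,s^2)=1$ to choose integers $h=\rho n^r+O(n^2)$ and $l$ with
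$$lab-hs^2=1 .$$
For $r=2$, take $h=\lfloor\rho n^2\rfloor$ and the least integer $l$ with $lab>hs^2$. Put
$$\mu=\frac{2ghs}{ab},\qquad\delta=\frac{2gl}s-\mu=\frac{2g\,(lab-hs^2)}{sab}.$$
Then $\mu\asymp T$ and $\delta>0$. Moreover $\delta=O(n^{-3})$ for $r\ge3$, and $\delta=O(n^{-1})$ for $r=2$.

For a large constant $K_0$, set
$$R=K_0\max\big(1,n^{(r-4)/2}\big),\qquad m_1=\lfloor la/s+Rs\rfloor,\qquad m_2=l-m_1 .$$
We have $R=o(T)$, and
$$\delta+1/T=O\big(R^2/(K_0^2T)\big).\tag{4.4}$$
If $\rho$ is small enough and $n$ is large, all the required families exist and the degrees of $B_1$ are at most $T/10$. Thus Lemma 4.2 applies. Its constants, and the constant in (4.4), do not depend on $K_0$.

(iv) *The compression.* Let $\mathcal D$ be the $(k-1)$-dimensional space of functions constant on each $D_j$ and on the union of the four $C$-cells. It is invariant under $\bar B$, and its eigenvalues are $O(1)$.

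Its orthogonal complement among the functions constant on cells has an orthonormal basis $p,q,z$. These vectors vanish on the $D_j$, and their values on $C_1,C_2,C_1',C_2'$ are proportional to
$$(1,1,-1,-1),\qquad(b,-a,b,-a),\qquad(b,-a,-b,a),$$
respectively. The ranges of $P$ and $Q$ are $\mathcal D\oplus\langle p\rangle$ and $\mathcal D\oplus\langle q\rangle$.

Put $\alpha_i=2gm_i/|C_i|$, so that $\alpha_1-\alpha_2\asymp R$. Direct calculation gives $\bar Bq=(\mu+\sigma)q$. On $\langle p,z\rangle$ the matrix of $\bar B$ is
$$(\mu+\sigma+\delta)I+\begin{pmatrix}0&\xi\\ \xi&\mu+(b-a)(\alpha_1-\alpha_2)/s\end{pmatrix},\qquad \xi=\frac{\sqrt{ab}}s(\alpha_1-\alpha_2)\asymp R.\tag{4.5}$$
In particular $u(P)-u(Q)=\delta>0$, so $P$ is not optimal.

The eigenvalues of (4.5) are $\mu+\sigma+\delta-(1+o(1))\xi^2/\mu$ and $(2+o(1))\mu$. By (4.2) and (4.4), for large $K_0$ we obtain $\lambda_{k-1}=O(1)$, $\lambda_k=(1+o(1))\mu$, and
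$$\lambda_k\le\mu+\sigma-c_1R^2/T,\qquad\lambda_{k+1}\ge\mu+\sigma-O(1/T),$$
where $c_1>0$ does not depend on $K_0$. Hence $\lambda_k$ is simple when $K_0$ is large enough.

(v) *The diameter.* Let $x$ be a unit eigenvector for one of $\lambda_1,\dots,\lambda_{k-1}$. By (4.3), the component of $\bar x$ orthogonal to $\mathcal D$ has norm $O(T^{-2})$.

Now let $x$ belong to $\lambda_k$. Since this eigenvalue is simple, $x$ is even or odd under the reflection. If it were even, then $\bar x\in\mathcal D\oplus\langle q\rangle$, and so
$$\|(\bar B-\lambda_k)\bar x\|\ge(c_1R^2/T)\,\|\bar x\|.$$
As $\|\bar x\|\to1$, this contradicts (4.3) for large $K_0$. Thus $\bar x\in\langle p,z\rangle$. The second row of (4.5), together with (4.3), gives $\langle\bar x,z\rangle=O(R/T)$.

For each of the first $k$ eigenvectors, then, $\bar x$ lies within distance $O(R/T)$ of the range of $P$. All cells have size of order $n$. The first part of (4.3) therefore yields
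$$\varepsilon(P)=O\Big(\frac R{T\sqrt n}\Big)=O\big(\max(n^{1/2-r},\,n^{-(r+3)/2})\big).\qquad\square$$

## 5. Some remarks concerning critical diameters

**Remark 5.1.** For unrestricted edge sizes and fixed $k$, Theorem 3.7 gives the more precise formula
$$-2\ln\varepsilon_k^{\rm opt}=n\ln2+\psi(n)+O(\ln n).$$
The Riemann hypothesis is equivalent to $\psi(n)=n+O(\sqrt n\ln^2n)$ (see [5]). It is therefore equivalent to the statement that the terms $o(n)$ in Corollary 3.8 are $O(\sqrt n\ln^2n)$.

**Remark 5.2.** Hypergraphs on $n$ labelled vertices have $(2\mathrm e)^{n^3/2+o(n^3)}$ distinct Laplacians. For the upper bound, each weight has at most $n\Phi+1$ possible values. For the lower bound, apply Theorem 2.2 with two off-diagonal entries of $N$ fixed as 0 and 1, so that $B$ determines $N$.

**Remark 5.3.** Our examples concern exact optimality, and they do not contradict the approximation bound in Theorem 3.8 of [3]. Nor do they address what happens when a wide gap between $\lambda_k$ and $\lambda_{k+1}$ is assumed.

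**Remark 5.4.** Theorem 3.9 leaves the exponent of $\varepsilon_k^{\rm opt}(n,\{r\})$ undetermined when both $r\ge5$ and $k\ge3$. For even $n$, our bounds place this diameter between constant multiples of $n^{-\min(r-1/2,\;r/2+k)}$ and $n^{-(r+3)/2}$.

## References

[1] J. Beck and T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

[2] M. Boedihardjo, S. Deng and T. Strohmer, A performance guarantee for spectral clustering, arXiv:2007.05627.

[3] M. Bolla, Spectra, Euclidean representations and clusterings of hypergraphs, Discrete Math. 117 (1993) 19–39.

[4] D.M. Cardoso, C. Delorme and P. Rama, Laplacian eigenvectors and eigenvalues and almost equitable partitions, European J. Combin. 28 (2007) 665–673.

[5] H. Davenport, Multiplicative Number Theory, 3rd ed. (Springer, New York, 2000).

[6] J.C. Dunn, Well-separated clusters and optimal fuzzy partitions, J. Cybernetics 4 (1974) 95–104.

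[7] J.E. Graver and W.B. Jurkat, The module structure of integral designs, J. Combin. Theory Ser. A 15 (1973) 75–90.

[8] S. Guattery and G.L. Miller, On the quality of spectral separators, SIAM J. Matrix Anal. Appl. 19 (1998) 701–719.

[9] P. Keevash, The existence of designs, arXiv:1401.3665.

[10] G. Kuperberg, S. Lovett and R. Peled, Probabilistic existence of regular combinatorial structures, Geom. Funct. Anal. 27 (2017) 919–972.

[11] S. Ling and T. Strohmer, Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering, arXiv:1806.11429.

[12] M. Meilă and J. Shi, A random walks view of spectral segmentation, Proc. AISTATS (2001).

[13] M. Meilă and H. Zhang, Distribution free optimality intervals for clustering, arXiv:2107.14442.

[14] R. Peng, H. Sun and L. Zanetti, Partitioning well-clustered graphs: spectral clustering works!, arXiv:1411.2021.

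[15] R.M. Wilson, The necessary conditions for $t$-designs are sufficient for something, Utilitas Math. 4 (1973) 207–215.
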